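\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1 \,|\, #2 \rangle}

\begin{document}

\begin{frontmatter}
\title{A short proof of the rolled-off passivity theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider two Lipschitz operators on $L_2$ which are incrementally positive, one
of them input strictly, except on pairs of inputs where their gains are small.
Chaffey's rolled-off passivity theorem states that their negative feedback
interconnection is defined on all of $L_2$ and has finite incremental gain,
provided the small gain bound of each operator, multiplied by the overall gain
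bound of the other, is less than one. We give a short proof which uses only the
triangle and Cauchy--Schwarz inequalities and Banach's fixed point theorem. A
single estimate on the error signal replaces the calculus of Scaled Relative
Graphs, and the original gain bound is recovered.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Since the work of Zames \cite{Zames1966}, two elementary computations have been
at the centre of input/output stability theory. The triangle inequality bounds
the signals in a loop whose gain is below one, and the Cauchy--Schwarz
inequality bounds the signals in a loop of passive components, one of which is
strictly passive. Applied to differences of trajectories, they lead to the
incremental small gain and passivity theorems \cite{Desoer1975}.

Many loops owe their stability partly to one mechanism and partly to the other.
Griggs et al.\@ \cite{Griggs2007} combine the two for linear systems, frequency
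by frequency, and non-incremental extensions to nonlinear systems are given in
references \cite{Griggs2009, Forbes2010}. The \emph{rolled-off passivity
theorem} of Chaffey \cite[Thm.~1]{Chaffey2021} is an incremental result of this
kind. Each component may lose passivity on any pair of inputs where its gain is
small, and the two components need not do so on the same pairs. Under three
inequalities on the gains, the theorem guarantees both that the loop has a
solution for every input in $L_2$, and that its incremental gain is finite.

The original proof uses the Scaled Relative Graph (SRG) of Ryu, Hannah and Yin
\cite{Ryu2021}. The SRGs of the two classes of components are computed, and the
feedback is scaled by a parameter $\tau \in (0,1]$. The SRG rules for scaling,
inversion and summation, the last of which needs a chord property, then bound
the closed loop gain in terms of the distance between two nonconvex regions of
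the plane. This distance is read from a figure, and existence of solutions is
inferred from its continuity in $\tau$.

Later work has concentrated on the general SRG separation theorem of reference
\cite{Chaffey2023}, of which the rolled-off passivity theorem is a special
case. Chaffey, Kharitenko, Forni and Sepulchre \cite{Chaffey2024} correct two of
its assumptions, and establish existence by repeated use of Banach's theorem,
starting from a gain bound which is uniform in $\tau$. Together with the SRG
calculations above, this is the simplest complete proof of the rolled-off
passivity theorem that we know of in the literature. Chen, Khong and Sepulchre
\cite{Chen2025} dispense with the chord property by sorting pairs of
trajectories into cases according to gain and phase. However, their separation
theorems, like those of reference \cite{Chen2026}, assume a causal and
well-posed loop.

In this paper, we show that the two classical computations already supply the
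uniform bound. Two observations are responsible. First, for a given pair of
trajectories, either the \emph{cascade} of the two components has gain below
one, or \emph{both} components are passive, so there is no mixed case to treat.
Second, if we estimate the error signal rather than the output, the parameter
$\tau$ cancels. The SRGs of the two classes, the interconnection rules, the
chord property and the distance calculation are thus all replaced by a few lines
of inequalities, and no multi-valued inverse appears.

The step from a uniform bound to existence of solutions is not new. It is the
method of continuity (see \cite[Thm.~5.2]{Gilbarg2001} for the linear case),
which is related to the homotopy argument of Megretski and Rantzer
\cite{Megretski1997}, and our version follows the idea of
\cite[Thm.~2]{Chaffey2024}. In terms of the error signal it takes one paragraph,
and we give it in full. Banach's fixed point theorem is the only result we
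quote.

Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:rolled-off} recalls
Chaffey's dissipativity property and proves the estimate, and
Section~\ref{sec:theorem} states and proves the theorem. An example in
Section~\ref{sec:example} shows how the gain can vary with $\tau$.

\section{Preliminaries}\label{sec:prelims}

\subsection{Signals and systems}

Signals belong to the Hilbert space $L_2$ of square integrable functions
$\R_{\geq 0} \to \R^n$, with inner product $\ip{\cdot}{\cdot}$ and norm
$\norm{\cdot}$. An \emph{operator} is a map $H: L_2 \to L_2$, defined everywhere
and not necessarily linear or causal. Composition is written $GH$, and $I$ is
the identity. Given two signals $x_1$ and $x_2$, we call $\Delta x := x_1 - x_2$
their \emph{increment}. We say that $H$ has \emph{incremental gain at most
$\lambda$} if $\norm{H(x_1) - H(x_2)} \leq \lambda\norm{\Delta x}$ for all
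$x_1, x_2 \in L_2$. By Banach's theorem, an operator with incremental gain at
most $\lambda < 1$ has a fixed point.

\subsection{Feedback interconnection}

The negative feedback interconnection of $H_1$ and $H_2$, with input $u$, error
$e$ and output $y$, is described by
\begin{equation}\label{eq:loop}
        e = u - H_2(y), \qquad y = H_1(e).
\end{equation}
For $\tau \in [0,1]$, we define the \emph{return difference}
\begin{equation*}
        F_\tau := I + \tau H_2H_1.
\end{equation*}
Equations~\eqref{eq:loop} are then equivalent to $F_1(e) = u$, $y = H_1(e)$.

\section{Rolled-off passivity}\label{sec:rolled-off}

We first recall the property introduced in \cite[Def.~1]{Chaffey2021}, which
offers an operator a choice of two alternatives on each pair of inputs.

\begin{definition}
Let $\mu, \gamma, \epsilon \geq 0$. An operator $H$ is \emph{$\epsilon$-strongly
incrementally $(\mu,\gamma)$-dissipative} if every pair of inputs $x_1, x_2$,
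with outputs $z_i = H(x_i)$, satisfies at least one of
\begin{gather}
        \norm{\Delta z} \leq \mu\norm{\Delta x}, \tag{G}\label{eq:G}\\
        \ip{\Delta x}{\Delta z} \geq \epsilon\norm{\Delta x}^2
        \quad\text{and}\quad
        \norm{\Delta z} \leq \gamma\norm{\Delta x}. \tag{P}\label{eq:P}
\end{gather}
The words ``$\epsilon$-strongly'' are dropped when $\epsilon = 0$.
\end{definition}

Such an operator has incremental gain at most $\max\{\mu,\gamma\}$. Reference
\cite{Chaffey2021} formally allows $H$ to be multi-valued, but this is no more
general, since under either alternative $\Delta x = 0$ forces $\Delta z = 0$.

The following lemma bounds the error in terms of the input, with a constant that
does not depend on the amount of feedback.

\begin{lemma}\label{lem:error}
Let $H_1$ be incrementally $(\mu_1,\gamma_1)$-dissipative, and let $H_2$ be
$\epsilon$-strongly incrementally $(\mu_2,\gamma_2)$-dissipative, where
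$\epsilon > 0$ and $\rho := \max\{\mu_1\mu_2, \mu_1\gamma_2, \mu_2\gamma_1\} < 1$.
Set $K := \max\{1/(1-\rho),\, 1 + \gamma_2/\epsilon\}$. Then, for all
$\tau \in [0,1]$ and $e_1, e_2 \in L_2$,
\begin{equation*}
        \norm{e_1 - e_2} \leq K\norm{F_\tau(e_1) - F_\tau(e_2)}.
\end{equation*}
\end{lemma}

\begin{proof}
Put $y_i = H_1(e_i)$, $w_i = H_2(y_i)$ and $u_i = F_\tau(e_i)$, so that
$\Delta u = \Delta e + \tau\Delta w$.

Suppose one of the operators satisfies \eqref{eq:G} on its pair of inputs.
Multiplying by the incremental gain bound of the other gives
$\norm{\Delta w} \leq \rho\norm{\Delta e}$, and so
$\norm{\Delta u} \geq (1-\rho)\norm{\Delta e}$.

Otherwise, both operators satisfy \eqref{eq:P}, and
\begin{equation}\label{eq:passive}
        \tau\epsilon\norm{\Delta y}^2
        \leq \ip{\Delta e + \tau\Delta w}{\Delta y}
        \leq \norm{\Delta u}\norm{\Delta y}.
\end{equation}
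Hence $\tau\norm{\Delta y} \leq \norm{\Delta u}/\epsilon$, and
\begin{equation*}
        \norm{\Delta e} \leq \norm{\Delta u} + \gamma_2\tau\norm{\Delta y}
        \leq (1 + \gamma_2/\epsilon)\norm{\Delta u}. \qedhere
\end{equation*}
\end{proof}

\section{The rolled-off passivity theorem}\label{sec:theorem}

\begin{theorem}[{Chaffey \cite[Thm.~1]{Chaffey2021}}]\label{thm:main}
Let $\mu_1, \mu_2, \gamma_1, \gamma_2 \geq 0$ satisfy
\begin{equation*}
        \mu_1\mu_2 < 1, \qquad \mu_1\gamma_2 < 1, \qquad \mu_2\gamma_1 < 1,
\end{equation*}
and let $\epsilon > 0$. If $H_1$ is incrementally $(\mu_1,\gamma_1)$-dissipative
and $H_2$ is $\epsilon$-strongly incrementally $(\mu_2,\gamma_2)$-dissipative,
then the feedback equations \eqref{eq:loop} have exactly one solution
$e, y \in L_2$ for each $u \in L_2$, and the operator $u \mapsto y$ has finite
incremental gain.
\end{theorem}

Lemma~\ref{lem:error} already shows that each $F_\tau$ is injective. What is
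left is to show that $F_1$ is onto, which we do by closing the loop in finitely
many equal steps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda_i := \max\{\mu_i,\gamma_i\}$, take $K$ from Lemma~\ref{lem:error},
and choose an integer $N > K\lambda_1\lambda_2$. Suppose $F_\tau$ is onto for
some $\tau \in [0, 1 - 1/N]$. By the lemma, $F_\tau^{-1}$ is then an operator
with incremental gain at most $K$. For any $u \in L_2$, the operator
\begin{equation*}
        e \mapsto F_\tau^{-1}\bigl(u - \tfrac{1}{N}H_2H_1(e)\bigr)
\end{equation*}
has incremental gain at most $K\lambda_1\lambda_2/N < 1$, and so has a fixed
point $e$. This point satisfies $F_{\tau + 1/N}(e) = u$, so $F_{\tau + 1/N}$ is
onto. Starting from $F_0 = I$, we find after $N$ steps that $F_1$ is onto.

The unique solution of \eqref{eq:loop} is therefore $e = F_1^{-1}(u)$,
$y = H_1F_1^{-1}(u)$, and $H_1F_1^{-1}$ has incremental gain at most
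$\lambda_1K$.
\end{proof}

The theorem asserts only that the gain is finite, but the original proof also
produces a constant. The same constant comes out of our two cases.

\begin{remark}\label{rem:constant}
Take $\tau = 1$ in the proof of Lemma~\ref{lem:error}. If $H_1$ satisfies
\eqref{eq:G}, then $\norm{\Delta y} \leq \mu_1\norm{\Delta e}$ and
$\norm{\Delta u} \geq (1 - \mu_1\lambda_2)\norm{\Delta e}$. If $H_2$ satisfies
\eqref{eq:G}, then $\norm{\Delta y} \leq \lambda_1\norm{\Delta e}$ and
$\norm{\Delta u} \geq (1 - \lambda_1\mu_2)\norm{\Delta e}$. If neither does,
\eqref{eq:passive} gives $\epsilon\norm{\Delta y} \leq \norm{\Delta u}$. Under
the assumptions of Theorem~\ref{thm:main}, the incremental gain from $u$ to $y$
is therefore at most
\begin{equation}\label{eq:constant}
        \max\left\{\frac{\mu_1}{1 - \mu_1\lambda_2},\;
        \frac{\lambda_1}{1 - \lambda_1\mu_2},\; \frac{1}{\epsilon}\right\}.
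\end{equation}
This equals the bound $1/r_1$ of reference \cite{Chaffey2021}, in which (reading
$1/0$ as $\infty$)
\begin{equation*}
        r_\tau = \min\left\{\epsilon,\; \frac{1}{\mu_1} - \tau\mu_2,\;
        \frac{1}{\mu_1} - \tau\gamma_2,\; \frac{1}{\gamma_1} - \tau\mu_2\right\}.
\end{equation*}
\end{remark}

\section{Feedback example}\label{sec:example}

The following example is not needed for the proof. It shows that the bound
\eqref{eq:constant} can be attained, and that a partly closed loop can exceed
it.

\begin{example}
Let $n = 2$, and let $J$ rotate the value of a signal by $\pi/2$ at each time,
so that $J$ is an isometry, $J^2 = -I$ and $\ip{x}{Jx} = 0$. Take $H_1 = J$ and
$H_2 = \frac{1}{2}I + kJ$, where $0 \leq k \leq 2$. Theorem~\ref{thm:main}
applies with $\mu_1 = \mu_2 = 1/4$, $\gamma_1 = 1$, $\gamma_2 = 3$ and
$\epsilon = 1/2$, and the bound \eqref{eq:constant} equals $2$. Since
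$F_\tau = (1 - \tau k)I + \frac{\tau}{2}J$, the interconnection of $H_1$ and
$\tau H_2$ has incremental gain exactly
\begin{equation*}
        \bigl((1 - \tau k)^2 + \tau^2/4\bigr)^{-1/2}.
\end{equation*}
For $k = \tau = 1$ this is $2$, so the bound is attained.

For $k = 2$ and $\tau = 1/2$ the gain is $4$, whereas $1/r_{1/2} = 2$. The
intermediate bound $1/r_\tau$ stated in reference \cite{Chaffey2021} thus needs
a small correction when $\tau < 1$, because scaling $H_2$ also reduces
$\epsilon$ to $\tau\epsilon$. Making this substitution gives a bound which blows
up as $\tau \to 0$, so a further argument is required for small $\tau$.
Lemma~\ref{lem:error} avoids the issue, and gives $\lambda_1K = 7$ for every
$\tau \in [0,1]$.
\end{example}

\section{Conclusions}

Under the assumptions of the rolled-off passivity theorem, every pair of closed
loop trajectories is covered either by the classical small gain computation or
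by the classical passivity computation. Both bound the error signal uniformly as
the loop is closed, and Banach's theorem turns this bound into existence of
solutions. The SRG remains a convenient way to check that a given system is
incrementally $(\mu,\gamma)$-dissipative, but neither the theorem nor its gain
bound depends on it.

\end{document}
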